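# Transfer of Pursuit Strategies without a Time Bound: Zoll Metrics and Nonpositive Curvature

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yufereva showed that a pursuer's strategy in the Lion and Man game can be carried from a compact geodesic space to any Gromov–Hausdorff close one, with an error bound that grows with the time horizon. We ask when trajectories can be carried over, in both directions and without anticipation, with an error that stays small forever. We answer this for two classes of closed Riemannian manifolds. Along a smooth family of metrics whose geodesics all close up after one common length, such as Zoll's spheres, the error is at most linear in the parameter. Among real-analytic deformations of such a metric, these are the only ones for which the error tends to zero. By contrast, two closed $n$-manifolds with sectional curvature in $[-1,0]$ and injectivity radius at least $i_0$ are isometric as soon as the error is below $\min\{i_0/10,\ n^{-1/4}/4\}$.

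## Introduction

In the Lion and Man game, a pursuer and an evader of equal top speed move in a metric space; see [3, 15] for the game in this generality. Yufereva [19] proved that approximate capture is stable. If Lion can come within $\alpha\in(0,1)$ of Man by time $T$ in a compact geodesic space, then he can come within $\alpha+(20T+8)\sqrt\varepsilon$ by that time in every compact geodesic space at Gromov–Hausdorff distance at most $\varepsilon<\alpha^2$. The proof transfers trajectories: a copy of Man is run in the first space, Lion's strategy answers it there, and the real Lion follows the answer. Each follower may lose a little ground at each step, which is why $T$ enters the estimate.

We ask between which spaces trajectories can be transferred for all time. We call the least error of such a transfer, required in both directions, the *transfer distance*. It is not small for two circles of slightly different lengths, because the runner on the longer circle is eventually lapped. One might expect the same for any two non-isometric closed manifolds, since a runner on a geodesic leaves his follower no speed to spare. This turns out to be right in nonpositive curvature and wrong in general.

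*Let all geodesics of a closed Riemannian manifold close up after length $\ell$. A real-analytic deformation of its metric converges to it in the transfer distance if and only if all geodesics continue to close up after length $\ell$.*

*Non-isometric closed $n$-manifolds with curvature in $[-1,0]$ and injectivity radius at least $i_0$ are at transfer distance at least $\min\{i_0/10,\ n^{-1/4}/4\}$.*

Thus a play on the round sphere can be copied forever, with small error, on a nearly round member of Zoll's family of surfaces. On nearly round ellipsoids of revolution the error stays bounded away from zero.

Following a model trajectory goes back to the control with a guide of Krasovskii and Subbotin [14], and the two-sided definition is a metric analogue of the approximate bisimulation of Girard and Pappas [11]. Our positive result rests on Weinstein's observation that the geodesic flows in a Zoll family are conjugate [18; 1, Ch. 4]. The new steps are to turn a conjugacy into a feedback that follows arbitrary curves, and to turn an obstruction to conjugacy into an obstruction to following. The closest predecessors of the second statement are the marked length spectrum theorems [8, 12, 13, 16], which we discuss in Remark 3.

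Section 1 gives the definitions, Section 2 states the results, and Section 3 proves them.

## 1 Preliminaries

### 1.1 Lion and Man game

Let $(X,\rho_X)$ and $(Y,\rho_Y)$ be compact geodesic spaces. Write $\mathtt{1Lip}(X)$ for the set of 1-Lipschitz curves $[0,\infty)\to X$. A map $\mathfrak a\colon\mathtt{1Lip}(X)\to\mathtt{1Lip}(Y)$ is *non-anticipative* if, for every $t\ge0$, curves that agree on $[0,t]$ have images that agree on $[0,t]$.

**Definition 1.** For $T\in[0,\infty]$, the *capture radius* $\alpha_T(X)$ is the infimum of the numbers $\alpha$ with the following property. For each $L_0\in X$ there is a non-anticipative $\mathfrak s\colon\mathtt{1Lip}(X)\to\mathtt{1Lip}(X)$ such that, for every trajectory $M$ of Man,
$$\mathfrak s(M)(0)=L_0,\qquad \inf_{t\le T}\rho_X\bigl(M(t),\mathfrak s(M)(t)\bigr)\le\alpha .$$

### 1.2 Basic notation

Manifolds are smooth, closed, connected and of dimension $n\ge2$.

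- $B(y,r)$ is a closed ball, and $d_{\rm H}$, $d_{\rm GH}$ are the Hausdorff and Gromov–Hausdorff distances.
- For a manifold $N$, $\pi\colon T^*N\setminus0\to N$ is the projection and $\lambda=\xi\,dx$ is the Liouville form.
- A *canonical map* is a diffeomorphism of $T^*N\setminus0$ that preserves $\lambda$ and commutes with positive dilations of the fibres.
- A *Hamiltonian* is a smooth function $Q$ on $T^*N\setminus0$, positively homogeneous of degree one. Its vector field $\vec Q=(\partial_\xi Q,-\partial_xQ)$ satisfies $\lambda(\vec Q)=Q$ and $\vec QP=-\vec PQ$. Its flow $\phi^Q_t$ is complete and consists of canonical maps, as does the flow of a time-dependent Hamiltonian.
- For a smooth family of metrics $g_s$ on $N$, $s\in[0,1]$, we put $X_s=(N,g_s)$, with distance $\rho_s$. We write $H_s(\xi)=|\xi|_s$ for the norm of a covector and $\Sigma_s=\{H_s=1\}$. The flow $\phi^s_t$ of $H_s$ is the geodesic flow.
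- A metric is *$\ell$-periodic* if all its unit-speed geodesics are $\ell$-periodic.

If $H$ is the norm of an $\ell$-periodic metric and $P$ is a Hamiltonian, integration by parts gives
$$\vec HQ=P-\bar P,\quad\text{where}\quad \bar P=\frac1\ell\int_0^\ell P\circ\phi^H_t\,dt,\quad Q=\frac1\ell\int_0^\ell t\,P\circ\phi^H_t\,dt. \tag{1}$$

### 1.3 Transfer distance between metric spaces

A metric $d$ on $X\sqcup Y$ is *admissible* if it extends $\rho_X$ and $\rho_Y$.

**Definition 2.** Given an admissible $d$, we say that $Y$ *escorts $X$ within* $\delta$ if there is a non-anticipative $\mathfrak a\colon\mathtt{1Lip}(X)\to\mathtt{1Lip}(Y)$ such that
$$d\bigl(c(t),\mathfrak a(c)(t)\bigr)\le\delta\qquad\text{for all } c \text{ and all } t\ge0 .$$
The *transfer distance* $d_{\rm tr}(X,Y)$ is the infimum of the $\delta$ such that, for some admissible $d$, each space escorts the other within $\delta$.

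Clearly $d_{\rm GH}\le d_{\rm tr}$. Gluing admissible metrics and composing escorts gives the triangle inequality, so $d_{\rm tr}$ is a metric on isometry classes. The scheme of [19] now gives an estimate free of $T$.

**Proposition 1.** *For all $T\in[0,\infty]$, we have $|\alpha_T(X)-\alpha_T(Y)|\le4\,d_{\rm tr}(X,Y)$.*

*Proof.* Let $\mathfrak a$ and $\mathfrak b$ be escorts within $\delta$, running in $Y$ and in $X$ respectively. Given $L_0\in X$, take a strategy $\mathfrak s$ of Lion in $Y$ that starts within $\delta$ of $L_0$. Put $c=\mathfrak b(\mathfrak s(\mathfrak a(M)))$. The point $c(0)$ does not depend on $M$ and lies within $2\delta$ of $L_0$. Let Lion reach it at time $2\delta$ and then move by $L(t)=c(t-2\delta)$. Then $\rho_X(L(t),c(t))\le2\delta$ for all $t$, and so
$$\rho_X\bigl(L(t),M(t)\bigr)\le4\delta+\rho_Y\bigl(\mathfrak s(\mathfrak a(M))(t),\mathfrak a(M)(t)\bigr).$$
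Hence $\alpha_T(X)\le\alpha_T(Y)+4\delta$, and the roles of $X$ and $Y$ can be exchanged. ∎

**Remark 1.** For compact CAT(0) spaces of diameter at most $D$, the inequality $d_{\rm GH}<\varepsilon$ implies $d_{\rm tr}\le\varepsilon+4\sqrt{\varepsilon D}$. Indeed, sample a curve with step $\beta=\sqrt{\varepsilon D}$, move the samples to nearest points of the other space, and contract them towards a base point with ratio $\beta/(\beta+2\varepsilon)$. The resulting points are at most $\beta$ apart consecutively, so they can be visited with a delay of one step. Closed manifolds admit no such contraction.

## 2 Results

**Theorem 1.** *Let $g_s$, $s\in[0,1]$, be a smooth family of metrics on a closed manifold $N$, and let $g_0$ be $\ell$-periodic.*

1. *If every $g_s$ is $\ell$-periodic, then there is a $C$ such that $d_{\rm tr}(X_s,X_{s'})\le C|s-s'|$ for all $s,s'$.*
2. *If $N$ is real-analytic, $g_s(x)$ is real-analytic in $(s,x)$, and some $g_s$ is not $\ell$-periodic, then $\liminf_{s\to0+}d_{\rm tr}(X_0,X_s)>0$.*

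**Remark 2.** Let $b\colon[-1,1]\to(-1,1)$ be smooth and odd, with $b(1)=0$. The Zoll metrics
$$g_s=\bigl(1+s\,b(z)\bigr)^2d\vartheta^2+\sin^2\vartheta\;g_{S^{n-1}},\qquad z=\cos\vartheta, \tag{2}$$
on $S^n$ are $2\pi$-periodic [1, Ch. 4]. Their curvature in radial planes is
$$\frac{1+sb-szb'}{(1+sb)^3}. \tag{3}$$
For $b=z-z^3$ they form an analytic family that is not round for $s>0$, and Item 1 applies. Item 2 applies to the ellipsoids with semi-axes $1,1,1+s$, whose meridians are longer than $2\pi$.

Proposition 1 gives the following consequence for the game.

**Corollary 1.** *Along a smooth family of $\ell$-periodic metrics, $|\alpha_T(X_s)-\alpha_T(X_{s'})|\le C|s-s'|$, with one constant $C$ for all $T\in[0,\infty]$.*

In nonpositive curvature there are no nontrivial examples.

**Theorem 2.** *Let $X$ and $Y$ be closed Riemannian $n$-manifolds with sectional curvature in $[-1,0]$ and injectivity radius at least $i_0>0$. If*
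$$d_{\rm tr}(X,Y)<\delta_0:=\min\{i_0/10,\ n^{-1/4}/4\},$$
*then $X$ and $Y$ are isometric.*

**Remark 3.** Escorting many turns of a closed geodesic shows that such $X$ and $Y$ have the same marked length spectrum. Burns and Katok conjectured that this spectrum determines a negatively curved manifold; see [6] for a recent account. Rigidity is known for surfaces [8, 16] and for two negatively curved metrics of which one is locally symmetric [13]. It is also known for metrics $C^k$-close, $k>3n/2+8$, to a fixed nonpositively curved metric with Anosov geodesic flow [12]. Theorem 2 assumes more than equality of the spectra, so it does not settle the conjecture. It holds in every dimension, has an explicit threshold, and assumes no hyperbolicity, symmetry or $C^k$-closeness.

For finite $T$, finite graphs serve as models of all compact geodesic spaces [19]. By Theorem 2 and the triangle inequality, however, a given space lies at transfer distance less than $\delta_0/2$ from at most one of our manifolds.

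**Corollary 2.** *Fix $n$, $i_0$ and a countable family of compact geodesic spaces, for example the finite metric graphs with rational edge lengths. Of the uncountably many isometry classes of manifolds in Theorem 2, all but countably many are at transfer distance at least $\delta_0/2$ from every member of the family.*

No topological hypothesis can replace the sign of the curvature in Theorem 2.

**Proposition 2.** *Every closed manifold of dimension at least two carries a smooth family of metrics such that $d_{\rm tr}(X_s,X_{s'})\le C|s-s'|$ and $X_0$ is not isometric to $X_1$.*

**Remark 4.** The lower bounds above concern the transfer of trajectories. They do not assert that the single number $\alpha_\infty$ is discontinuous.

## 3 Proofs

Subsections 3.1–3.3 supply the tools. The two theorems and Proposition 2 are deduced from them in Subsections 3.4–3.6.

### 3.1 Leashes

**Definition 3.** A *leash* from $X$ to $Y$ assigns to each $x\in X$ a nonempty compact set $R(x)\subset Y$, so that $d_{\rm H}(R(x),R(x'))\le\rho_X(x,x')$.

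**Lemma 1.** *If $Y$ escorts $X$ within $\delta$, there is a leash $R$ such that $d(x,y)\le\delta$ whenever $y\in R(x)$.*

*Proof.* Let $R(x)$ be the closure of the set of points $\mathfrak a(c)(t)$, over all $c$ and $t$ with $c(t)=x$. Take such a point $y=\mathfrak a(c)(t)$ and any $x'$. Let $c'$ agree with $c$ up to time $t$, then run along a shortest path to $x'$ and stop. Then $\mathfrak a(c')(t)=y$, so $\mathfrak a(c')(t+\rho_X(x,x'))$ is a point of $R(x')$ within $\rho_X(x,x')$ of $y$. Pass to closures and exchange $x$ and $x'$. ∎

### 3.2 Potentials

In simple pursuit, the follower descends the distance to the leader. We replace the distance by the generating function of a canonical map.

**Lemma 2.** *Let $g$ be a metric on $N$, with distance $\rho$, unit cosphere bundle $\Sigma$ and geodesic flow $\phi_t$. There are $C_0,r_0>0$ with the following property. Let $\Psi$ be a canonical map that is $\varepsilon$-close to the identity in $C^1(\Sigma)$, and let $2C_0\varepsilon\le r\le r_0$. Then on*
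$$\Omega_r=\{(x,y):2r<\rho(x,y)<7r\}$$
*there are a smooth function $U$ and a smooth covector $\xi(x,y)\in\Sigma$ over $x$ such that $\Psi(\phi_U\xi)$ lies over $y$ and*
$$|U-\rho|\le r/2,\qquad d_xU=-\xi,\qquad d_yU=\Psi(\phi_U\xi). \tag{4}$$
*If $\Psi$ depends smoothly on parameters, so do $U$ and $\xi$. For $\Psi=\mathrm{id}$ we have $U=\rho$. The same $C_0,r_0$ serve for all metrics of a smooth family $g_s$, $s\in[0,1]$.*

*Proof.* Let $10r_0$ be a lower bound for the injectivity radius. For $v\in T_xN$ with $0<|v|<8r_0$, put $t=|v|$, $\xi=g(v/t,\cdot)$ and
$$e_x(v)=\exp_x^{-1}\bigl(\pi\Psi\phi_t\xi\bigr)-v .$$
Since $\pi\phi_t\xi=\exp_xv$, this is defined for small $\varepsilon$, and it is $O(\varepsilon)$ in $C^1$ as a function of $(\xi,t)\in\Sigma\times[0,8r_0]$. Hence, for a large $C_0$,
$$|e_x(v)|\le C_0\varepsilon,\qquad \|De_x(v)\|\le C_0\varepsilon/|v| .$$
These bounds are uniform in a smooth family of metrics.

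Let $(x,y)\in\Omega_r$ and $w=\exp_x^{-1}y$. The map $v\mapsto w-e_x(v)$ sends the ball $|v-w|\le r/2$ into itself and is $\frac13$-Lipschitz there. By the implicit function theorem, its fixed point $v$ is smooth in $(x,y)$ and in the parameters. Put $U=|v|$ and take the corresponding $\xi$. Then $\eta=\Psi(\phi_U\xi)$ lies over $y$, and $|U-\rho|\le r/2$.

The map $(\xi,t)\mapsto\Psi\phi_t\xi$ pulls $\lambda$ back to $\lambda+dt$ on $\Sigma\times\mathbb R$. Therefore $\eta\,dy=\xi\,dx+dU$ on $\Omega_r$, which gives (4). ∎

**Lemma 3.** *Let $g_s$ be a smooth family of metrics. If a smooth family of Hamiltonians $Q_s$ satisfies $\vec H_sQ_s=\partial_sH_s$, then $d_{\rm tr}(X_s,X_{s'})\le C|s-s'|$.*

*Proof.* Let $\Psi_s$ be the flow of the time-dependent Hamiltonian $Q_s$. Then
$$\partial_s(H_s\circ\Psi_s)=(\partial_sH_s+\vec Q_sH_s)\circ\Psi_s=0 .$$
So $\Psi=\Psi_{s'}\Psi_s^{-1}$ satisfies $H_{s'}\circ\Psi=H_s$, and it is $O(|s-s'|)$-close to the identity in $C^1(\Sigma_s)$. By the triangle inequality we may assume that $|s-s'|>0$ is small. Apply Lemma 2 to $g_s$ and $\Psi$, with $r=C_1|s-s'|$ for a large constant $C_1$. By (4),
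$$|d_xU|_s=|d_yU|_{s'}=1. \tag{5}$$

*Construction of the escort.* Take a smooth $\kappa\colon\mathbb R\to[0,1]$ equal to $0$ on $(-\infty,3r]$ and to $1$ on $[4r,\infty)$. Given $c\in\mathtt{1Lip}(X_s)$, solve
$$\dot y=-\kappa\bigl(U(c(t),y)\bigr)\operatorname{grad}_yU(c(t),y),\qquad y(0)=c(0),$$
where the gradient is taken in $g_{s'}$. The right-hand side vanishes where $\rho_s\le5r/2$, so it extends smoothly by zero to the region $\rho_s<7r$. The solution is unique, depends only on the past of $c$, and has $g_{s'}$-speed at most one.

*Estimates.* By (5), the derivative of $U(c(t),y(t))$ is at most $1-1=0$ at almost every time at which $U\ge4r$. Hence $U$ never exceeds $4r$. It follows that $\rho_s(c(t),y(t))\le9r/2$ and that the solution exists for all time. Descending $U$ in the variable $x$ gives an escort in the other direction with the same bound.

Put $\Delta=r+\sup|\rho_s-\rho_{s'}|=O(|s-s'|)$. The formula
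$$d(x,y)=\Delta+\min_{z\in N}\bigl(\rho_s(x,z)+\rho_{s'}(z,y)\bigr),\qquad x\in X_s,\ y\in X_{s'},$$
defines an admissible metric with $d\le\Delta+\rho_s$. Thus $d_{\rm tr}(X_s,X_{s'})\le\Delta+9r/2$. ∎

For the converse we must rule out all escorts, however irregular. We use potentials as test functions, as in the theory of viscosity solutions [7].

**Lemma 4.** *Let $g_s$ be a smooth family of metrics, and let $\Psi_s$ be a smooth family of canonical maps with $\Psi_0=\mathrm{id}$. Suppose that for some $k\ge1$*
$$H_s\circ\Psi_s=H_0+s^kP+O(s^{k+1})\quad\text{on }\Sigma_0,$$
*where $P\not\equiv0$ is a Hamiltonian with $\vec H_0P=0$. Then $\liminf_{s\to0+}d_{\rm tr}(X_0,X_s)>0$.*

*Proof.* Suppose that $d_{\rm tr}(X_0,X_s)\to0$ along a sequence of positive $s\to0$, and work along this sequence. Lemma 1 gives admissible metrics $d_s$, leashes $R_s$ from $X_0$ to $X_s$, and leashes $R'_s$ from $X_s$ to $X_0$, with errors $\delta_s\to0$.

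*Distances to the leashes.* Choose $\iota_s(x)\in R_s(x)$. As self-maps of $(N,\rho_0)$, the $\iota_s$ distort distances by amounts tending to zero. By the Arzelà–Ascoli argument, a subsequence converges uniformly to a distance-preserving map, which is onto by compactness. Relabelling $X_0$ by this isometry, we may assume that it is the identity. Since $|d_s(x,y)-\rho_s(\iota_sx,y)|\le\delta_s$, we then have $d_s(x,y)\to\rho_0(x,y)$ uniformly in $x\in X_0$ and $y\in X_s$. The functions
$$u_s(x,y)=\rho_s\bigl(y,R_s(x)\bigr),\qquad u'_s(x,y)=\rho_0\bigl(x,R'_s(y)\bigr)$$
differ from $d_s(x,y)$ by at most $\delta_s$, so they also tend uniformly to $\rho_0$.

The function $u_s$ is 1-Lipschitz in $x$. Where it is positive, it decreases at unit rate as $y$ moves along a shortest path to $R_s(x)$. Hence, if $W$ is smooth and $W-u_s$ has a local maximum at a point where $u_s>0$, then at that point
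$$|d_xW|_0\le1\le|d_yW|_s. \tag{6}$$
For $u'_s$ in place of $u_s$, both inequalities are reversed.

*The test function.* Choose $\sigma=\pm1$ so that $m=\max_{\Sigma_0}\sigma P>0$. Let $\chi_a$ be the flow of $-\sigma P$. Both $\chi_a$ and $\phi^0_t$ preserve $H_0$ and $P$. For small $s$ and $a$, apply Lemma 2 to $g_0$ and $\Psi_s\chi_a$ with $r=r_0$, obtaining $U_{s,a}$ and $\xi_{s,a}$. By (4),
$$|d_xU_{s,a}|_0=1,\qquad |d_yU_{s,a}|_s=1+s^kP(\xi_{s,a})+O(s^{k+1}). \tag{7}$$
The map $(\xi,t,a)\mapsto\chi_a\phi^0_t\xi$ pulls $\lambda$ back to $\lambda+dt-\sigma P(\xi)\,da$. Comparing the coefficients of $da$, as at the end of Lemma 2, gives $\partial_aU_{0,a}=\sigma P(\xi_{0,a})$.

Put $W_{s,a}=U_{s,a}-(U_{s,a}-4r)^2$. Uniformly on $K=\{3r\le\rho_0\le5r\}$,
$$W_{0,a}-\rho_0=a\,\sigma P(\xi_{0,a})-(U_{0,a}-4r)^2+O(a^2).$$
Take $\xi^*\in\Sigma_0$ with $\sigma P(\xi^*)=m$. At the point $(\pi\xi^*,\pi\phi^0_{4r}\xi^*)$, the right-hand side is $am+O(a^2)$. So for $a>0$, every maximum point of $W_{0,a}-\rho_0$ on $K$ satisfies
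$$\sigma P(\xi_{0,a})\ge m-O(a),\qquad |\rho_0-4r|=O(a).$$
Fix $a>0$ so small that all these points are interior to $K$ and have $\sigma P(\xi_{0,a})>m/2$.

*The contradiction.* Both $W_{s,a}-u_s$ and $W_{s,a}-u'_s$ converge uniformly on $K$ to $W_{0,a}-\rho_0$. For small $s$, each therefore has an interior maximum point at which $\sigma P(\xi_{s,a})>m/2$. Also $u_s,u'_s>0$ on $K$.

The differential $dW_{s,a}$ is a scalar multiple of $dU_{s,a}$. So (6) and its reverse give $|d_yU_{s,a}|_s\ge1$ at the first point and $|d_yU_{s,a}|_s\le1$ at the second. But by (7), for small $s$ the number $|d_yU_{s,a}|_s-1$ is nonzero and has the sign $\sigma$ at both points. ∎

### 3.3 Steiner points

The Steiner point is a standard source of Lipschitz selections, with a constant of order $\sqrt n$; see [10]. We show that in nonpositive curvature it nevertheless turns a short leash into a map that does not increase volume. The Jacobian estimate is modelled on those of Besson–Courtois–Gallot [2] and Burago–Ivanov [5].

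**Lemma 5.** *Let $X$ and $Y$ be Riemannian $n$-manifolds, where $Y$ has curvature in $[-1,0]$ and injectivity radius at least $i_0$. Let $R$ be a leash from $X$ to $Y$ whose values have diameter at most $D=\min\{i_0/5,\ n^{-1/4}/2\}$. Then there is a Lipschitz map $F\colon X\to Y$ with $R(x)\subset B(F(x),D)$. At almost every point $|\det dF|\le1$, with equality only if $dF$ is a linear isometry.*

*Proof.* Balls of radius at most $2D<i_0/2$ in $Y$ are isometric to balls in the universal cover, and they are convex. Write $\log_y=\exp_y^{-1}$ and $\mu=1/(3\sqrt n)$. The Rauch and Hessian comparison theorems give two facts.

**(a)** The map $\log_y$ is 1-Lipschitz on $B(y,2D)$.

**(b)** If $\rho_Y(y,a)\le2D$, the covariant derivative of the field $y\mapsto\log_ya$ is $-(I+S_{y,a})$, where $S_{y,a}$ is symmetric and $0\le S_{y,a}\le\mu I$.

For (b), note that the Hessian of $\frac12\rho_Y^2(\cdot,a)$ has eigenvalues between $1$ and $2D\coth2D\le1+4D^2/3\le1+\mu$.

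Let $d\theta$ be the uniform probability measure on the unit sphere of an $n$-dimensional Euclidean space. For a function $k$ on this sphere, put $[k]=n\int k(\theta)\,\theta\,d\theta$. The functions $\sqrt n\,\theta_j$ are orthonormal, so
$$[\langle e,\theta\rangle]=e,\qquad |[k]|^2\le n\int k^2\,d\theta, \tag{8}$$
the latter by Bessel's inequality.

*Construction of $F$.* Let $A\subset Y$ be nonempty, compact and of diameter at most $D$. On the convex set $C_A=\bigcap_{a\in A}B(a,2D)$ define
$$h_{A,y}(\theta)=\max_{a\in A}\langle\log_ya,\theta\rangle,\qquad V_A(y)=[h_{A,y}]\in T_yY .$$
The vector $V_A(y)$ is the Steiner point of the convex hull of $\log_yA$, so it lies in that hull [17].

Fix $a_0\in A$. The ball $B(a_0,D)\subset C_A$ is convex and contains $A$. On its boundary, the continuous field $V_A$ therefore has nonpositive outward component. By Brouwer's theorem it has a zero in the ball. At any zero $y\in C_A$, the hull of $\log_yA$ contains $0$ and has diameter at most $D$, by (a). Hence $A\subset B(y,D)$.

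Join a zero $y$ to a point $y'\in C_A$ by a segment of length $t$ and direction $e$. Identify tangent spaces by parallel transport along it. By (b), $|\log_{y'}a-\log_ya+te|\le\mu t$ for all $a\in A$. By (8), $|V_A(y')+te|\le\sqrt n\,\mu t=t/3$, so
$$|V_A(y')|\ge\tfrac23\,\rho_Y(y,y'). \tag{9}$$
In particular the zero is unique. Call it $p(A)$.

Let $A'$ be another such set with $d_{\rm H}(A,A')\le D$. Then $p(A')\in C_A$, and (a) and (8) give $|V_A(p(A'))|\le\sqrt n\,d_{\rm H}(A,A')$. Together with (9), this shows that $F=p\circ R$ is Lipschitz.

*The differential.* Put $k(x,\theta)=h_{R(x),F(x)}(\theta)$. In smooth local orthonormal frames of $Y$, this function is locally Lipschitz. By the theorems of Rademacher and Fubini, for almost every $x$ the map $F$ is differentiable at $x$, and $k$ is differentiable at $(x,\theta)$ for almost every $\theta$. Fix such an $x$ and put $y=F(x)$. Identify nearby tangent spaces with $T_yY$ by radial parallel transport, which preserves differentiability at these points.

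For almost every $\theta$, the maximum defining $k(x,\theta)$ is attained at a single point $a_\theta\in R(x)$. Put $S_\theta=S_{y,a_\theta}$. The set $R(x')$ contains a point within $\rho_X(x,x')$ of $a_\theta$. So for $x'$ near $x$, (a) gives
$$k(x',\theta)\ge\langle\log_{F(x')}a_\theta,\theta\rangle-\rho_X(x,x'),$$
with equality at $x'=x$. Differentiating and using (b), we see that the linear form
$$\omega_\theta(v)=d_xk(x,\theta)v+\langle dF\,v,\ \theta+S_\theta\theta\rangle$$
satisfies $\omega_\theta(v)\ge-|v|$ for all $v$. Hence $|\omega_\theta|\le1$.

Since $[k(x',\cdot)]=0$ for all $x'$, dominated convergence gives $[d_xk(x,\cdot)v]=0$. Therefore
$$\Lambda=(I+E)\,dF,\qquad\text{where}\quad \Lambda v=[\omega_\theta(v)],\quad Ew=[\langle w,S_\theta\theta\rangle]. \tag{10}$$

*Estimates.* Let $\|\cdot\|$ be the Hilbert–Schmidt norm. Summing (8) over an orthonormal basis gives $\|\Lambda\|^2\le n\int|\omega_\theta|^2d\theta\le n$. By the inequality of arithmetic and geometric means, $|\det\Lambda|\le1$, with equality only if $\Lambda$ is an isometry.

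In the same way, using $0\le S_\theta\le\mu I$,
$$\|E\|^2\le n\int|S_\theta\theta|^2d\theta\le\mu\,n\int\langle S_\theta\theta,\theta\rangle\,d\theta=\mu\operatorname{tr}E\le n\mu^2=\tfrac19 .$$
Since $|\operatorname{tr}E^j|\le\|E\|^j$ for $j\ge2$, the logarithmic series gives
$$\log\det(I+E)\ge\operatorname{tr}E-\|E\|^2\ge(\mu^{-1}-1)\|E\|^2 .$$
Thus $\det(I+E)\ge1$, with equality only if $E=0$. The assertion now follows from (10). ∎

### 3.4 Proof of Theorem 1

*Item 1.* Fix $s_0$ and $\xi\in\Sigma_{s_0}$. The curves $\gamma_s(t)=\pi\phi^s_t\xi$, $0\le t\le\ell$, are closed $g_s$-geodesics of length $\ell$, and they depend smoothly on $s$. Differentiate the length at $s=s_0$. The variation of a closed geodesic contributes nothing, so
$$0=\frac12\int_0^\ell(\partial_sg_s)(\dot\gamma_s,\dot\gamma_s)\,dt=-\int_0^\ell(\partial_sH_s)(\phi^s_t\xi)\,dt .$$
Thus $\partial_sH_s$ has zero average on every orbit. Formula (1) gives a smooth family $Q_s$ with $\vec H_sQ_s=\partial_sH_s$, and Lemma 3 applies.

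*Item 2.* Suppose that the lower limit is zero. We show by induction that for each $k\ge1$ there is a smooth family of canonical maps with
$$\Psi_0=\mathrm{id},\qquad H_s\circ\Psi_s=H_0+O(s^k).$$
Here $O(s^k)$ stands for $s^k$ times a smooth family of Hamiltonians.

For $k=1$, take $\Psi_s=\mathrm{id}$. Given the claim for $k$, write $H_s\circ\Psi_s=H_0+s^kP+O(s^{k+1})$, and take $\bar P$ and $Q$ from (1) with $H=H_0$. Since $\vec QH_0=\bar P-P$,
$$H_s\circ\Psi_s\circ\phi^Q_{s^k}=H_0+s^k\bar P+O(s^{k+1}).$$
As $\vec H_0\bar P=0$, Lemma 4 forces $\bar P=0$. This completes the induction.

The flow of $H_s\circ\Psi_s$ is $\Psi_s^{-1}\phi^s_t\Psi_s$. On compact sets, its time-$\ell$ map differs from $\phi^0_\ell=\mathrm{id}$ by $O(s^k)$. Hence, for each $\xi$, the curve $s\mapsto\phi^s_\ell(\xi)$ agrees with the constant $\xi$ to infinite order at $s=0$. This curve is real-analytic, so it is constant. Every $g_s$ is therefore $\ell$-periodic, contrary to the hypothesis. ∎

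### 3.5 Proof of Theorem 2

Take an admissible metric in which each space escorts the other within $\delta_0$. Lemma 1 gives leashes in both directions whose values have diameter at most $2\delta_0=D$. Lemma 5 gives Lipschitz maps $F\colon X\to Y$ and $G\colon Y\to X$, each moving points by at most $3\delta_0$.

The maps $GF$ and $FG$ move points by at most $6\delta_0<i_0$, so they are homotopic to the identity. They have nonzero degree modulo two and are therefore onto. Hence $F$ and $G$ are onto, and the area formula gives
$$\operatorname{vol}Y\le\int_X|\det dF|\le\operatorname{vol}X\le\int_Y|\det dG|\le\operatorname{vol}Y .$$
Equality holds throughout. By Lemma 5, $dF$ and $dG$ are linear isometries almost everywhere, so the Lipschitz maps $F$ and $G$ are 1-Lipschitz.

A surjective 1-Lipschitz self-map of a compact metric space is an isometry [4, Theorem 1.6.15]. Applying this to $GF$ gives
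$$\rho_X(x,x')=\rho_X(GFx,GFx')\le\rho_Y(Fx,Fx')\le\rho_X(x,x').$$
Thus $F$ is an isometry of $X$ onto $Y$. ∎

### 3.6 Proof of Proposition 2

We graft a Zoll deformation onto the manifold, an idea that Croke and Kleiner [9] used to produce conjugate geodesic flows. Take the metrics (2) with $|b|\le1/2$ and $b$ supported in $1/4\le|z|\le1/2$.

Along a unit-speed geodesic not contained in the equator, Clairaut's relation reads $(1+sb)^2\dot\vartheta^2=1-c^2/\sin^2\vartheta$ for a constant $c\in[0,1)$. The height $z$ oscillates between $\pm\sqrt{1-c^2}$, and its extrema are nondegenerate. On $\Sigma_s$ we have $\partial_sH_s=-b(1+sb)\dot\vartheta^2$. Its integral between consecutive extrema is
$$-\int b(\cos\vartheta)\sqrt{1-c^2/\sin^2\vartheta}\;d\vartheta=0,$$
because $b$ is odd and the interval is symmetric about $\pi/2$.

We may therefore define
$$Q_s(\xi)=\int_{t_*}^0(\partial_sH_s)(\phi^s_t\xi)\,dt,$$
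where $t_*$ is any time at which $z$ has an extremum. Put $Q_s=0$ on equatorial geodesics. Then $Q_s$ vanishes near these geodesics and is smooth in $(s,\xi)$ elsewhere, by the implicit function theorem. It satisfies $\vec H_sQ_s=\partial_sH_s$ and vanishes over the caps $|z|>1/2$.

Form the connected sum with the given manifold inside the cap $z>3/4$, using a metric there that does not depend on $s$ or $b$. Extend $Q_s$ by zero. Lemma 3 gives the required bound. The resulting $g_0$ does not depend on $b$, while by (3) we can choose $b$ so that the largest sectional curvature of $g_1$ exceeds that of $g_0$. Then $X_0$ and $X_1$ are not isometric. ∎

## References

1. Besse, A.L.: Manifolds All of Whose Geodesics Are Closed. Springer (1978)
2. Besson, G., Courtois, G., Gallot, S.: Entropies et rigidités des espaces localement symétriques de courbure strictement négative. Geom. Funct. Anal. 5 (1995)
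3. Bollobás, B., Leader, I., Walters, M.: Lion and man – can both win? arXiv:0909.2524
4. Burago, D., Burago, Yu., Ivanov, S.: A Course in Metric Geometry. AMS (2001)
5. Burago, D., Ivanov, S.: Boundary rigidity and filling volume minimality of metrics close to a flat one. Ann. of Math. 171 (2010)
6. Cossarini, M., Sabourau, S.: Marked length spectrum and area of surfaces with Anosov geodesic flow. arXiv:2610.32489
7. Crandall, M.G., Lions, P.-L.: Viscosity solutions of Hamilton–Jacobi equations. Trans. Amer. Math. Soc. 277 (1983)
8. Croke, C.B.: Rigidity for surfaces of non-positive curvature. Comment. Math. Helv. 65 (1990)
9. Croke, C.B., Kleiner, B.: Conjugacy and rigidity for manifolds with a parallel vector field. J. Differential Geom. 39 (1994)
10. Fefferman, C., Shvartsman, P.: Sharp finiteness principles for Lipschitz selections: long version. arXiv:1708.00811
11. Girard, A., Pappas, G.J.: Approximation metrics for discrete and continuous systems. IEEE Trans. Automat. Control 52 (2007)
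12. Guillarmou, C., Lefeuvre, T.: The marked length spectrum of Anosov manifolds. Ann. of Math. 190 (2019)
13. Hamenstädt, U.: Cocycles, symplectic structures and intersection. Geom. Funct. Anal. 9 (1999)
14. Krasovskii, N.N., Subbotin, A.I.: Game-Theoretical Control Problems. Springer (1988)
15. Mohar, B.: The game of Cops and Robber on geodesic spaces. arXiv:2205.11633
16. Otal, J.-P.: Le spectre marqué des longueurs des surfaces à courbure négative. Ann. of Math. 131 (1990)
17. Schneider, R.: Convex Bodies: The Brunn–Minkowski Theory, 2nd edn. Cambridge University Press (2014)
18. Weinstein, A.: Fourier integral operators, quantization, and the spectra of Riemannian manifolds. In: Géométrie symplectique et physique mathématique. CNRS (1975)
19. Yufereva, O.: Approximate capture in Gromov–Hausdorff closed spaces. arXiv preprint (2018)
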